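\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\LG}{\mathcal{L}}
\newcommand{\data}{{\mathcal{D}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\Risk}{\mathcal{R}_\sigma}
\newcommand{\innerp}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{Data-Adaptive RKHS Priors in Infinite Rank:\\ Small Noise Limit and Optimal Risk under Unknown Model Error}
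\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The data used to learn a kernel in an operator contain both random noise and a model error of unknown size. Chada, Lang, Lu and Wang proved that their data-adaptive RKHS prior gives a posterior mean with a small noise limit under every model error, provided that the normal operator has finite rank. We remove the rank condition and make the theorem sharp. In infinite rank, no estimator that is consistent for all kernels can be stable in this sense. Given any compact set containing the kernel, we select the hyper-parameters of an RKHS prior so that the whole posterior has a small noise limit under every model error. We then determine, for every spectrum and up to an absolute constant, which risks can be attained simultaneously over an arbitrary family of source sets and model error sets. The stable posterior attains them. For eigenvalues of order $i^{-\theta}$, noise level $\sigma$, unknown smoothness $s\in[s_0,s_1]$ and unknown model error $\delta$, the best rate for a method that adapts to smoothness is
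\[
\sigma^{\frac{\theta s}{\theta s+\theta+1}}+\min\big\{\delta(\delta/\sigma)^{\theta},\ \delta^{\frac{s_0}{s_0+1}}\big\}.
\]
\end{abstract}

\noindent\textbf{Keywords}: data-adaptive prior, kernels in operators, model error, small noise limit, adaptive estimation\\
\textbf{2020 Mathematics Subject Classification}: 62F15, 47A52, 62C20

\tableofcontents

\section{Introduction}

Many nonlocal models, from peridynamics to mean-field equations of interacting particles, are specified by a kernel that must be inferred from data. The inference is a deconvolution, so it amplifies every error in the data. Some of these errors are random and shrink as the measurements improve. Others come from discretization, missing observations or a wrong model. They do not shrink, and their size is rarely known.

A Bayesian method should remain stable when the random noise becomes small and the model error stays. Chada, Lang, Lu and Wang \cite{CLLW} proposed this as a criterion for choosing a prior, and they verified it for a data-adaptive reproducing kernel Hilbert space (RKHS) prior. Their theorem assumes that the normal operator has finite rank. In that case the problem is well-posed once the null space is removed.

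This study treats normal operators of arbitrary rank. We construct RKHS priors that meet the criterion, and we show that they lose at most a constant factor in worst-case risk against any other method.

\subsection{Problem setup}

The unknown is the kernel $\phi$ in the model
\begin{equation}\label{eq:model}
f^n=R_\phi[u^n]+\xi^n+\eta^n,\qquad R_\phi[u](y)=\int_\Omega\phi(y-x)g[u](x,y)\mu(dx),\qquad 1\le n\le N .
\end{equation}
The inputs $u^n$ and the functional $g$ are known. The $\eta^n$ are independent Gaussian white noises on $\mathbb Y=L^2(\Omega,\mu)$, and the $\xi^n\in\mathbb Y$ are model errors. As in \cite{CLLW}, the kernel is sought in a space $L^2_\rho$ whose measure $\rho$ is determined by the inputs. The likelihood depends on the data through a trace-class normal operator $\LG$ and a vector
\begin{equation}\label{eq:data}
\phi^\data=\LG\phi_{true}+\epsilon+\sigma\zeta,\qquad \zeta\sim\calN(0,\LG).
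\end{equation}
Here $\sigma\in(0,1]$ is the known noise level and $\epsilon\in L^2_\rho$ is the unknown perturbation caused by the model error. Only the projection $\phi_*$ of $\phi_{true}$ on $H=\mathrm{Null}(\LG)^\perp$ is identifiable.

The data-adaptive RKHS prior is $\calN(0,\lambda_*^{-1}\LG)$. If $\LG$ has finite rank, \cite[Theorem 4.2]{CLLW} gives it two properties:
\begin{itemize}
\item[(S1)] for every $\phi_{true}$ and $\epsilon$, the posterior mean has a limit as $\sigma\to0$;
\item[(S2)] this limit tends to $\phi_*$ as the component of $\epsilon$ in $H$ tends to zero.
\end{itemize}
We ask how to obtain (S1)--(S2) in infinite rank, and how accurate a stable posterior can be when $\sigma>0$.

\subsection{Proposed: hyper-parameters selected along a path of accuracies}

There are two obstructions. In infinite rank, (S1) fails for the RKHS prior with any fixed $\lambda_*$ (Proposition \ref{prop:gauss}). It also fails for every estimator that is consistent for all kernels (Proposition \ref{prop:nogo}). So the hyper-parameter cannot be held fixed, and the kernel must be restricted. We will see that any compact set of kernels is a sufficient restriction.

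We attach an RKHS prior to each accuracy $h=2^{-j}$, run through the accuracies from coarse to fine, and stop when two consecutive estimates disagree. Comparisons of this kind are due to Lepskii \cite{Lep}. What matters here is the path: the amount of regularization is \emph{not monotone} in $h$. It typically decreases, which guards against the model error, and then increases again, which guards against the noise. We prove the following.

\begin{itemize}
\item \emph{Stability in any rank} (Theorem \ref{thm:limit}). The whole posterior converges to a point mass for every kernel, every perturbation and every realization of the noise. On the prescribed source set, the worst-case error of the limit is optimal up to a constant. In finite rank no restriction on the kernel is needed, and the limit is the one found in \cite{CLLW}.
\item \emph{All attainable risks} (Theorem \ref{thm:risk}). Take any family of pairs of a source set and a model error set, and assign a target risk to each pair. Up to an absolute constant, one estimator can meet all the targets if and only if three explicit inequalities hold. Our posterior then meets them. There is no assumption on the spectrum. In particular, stability costs only a constant factor against any competitor (Corollary \ref{cor:free}).
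\item \emph{Explicit rates} (Sect.~\ref{sec:rates}). For polynomial spectra we obtain the rate in the abstract, with a matching lower bound. It shows that every method that adapts to smoothness must become \emph{less} accurate over a range of decreasing noise levels. For exponential spectra this range collapses to a jump.
\end{itemize}

For general spectra we truncate the RKHS prior at a data-dependent rank. For polynomial and exponential spectra and smoothness $s\le4$, the untruncated prior $\calN(0,\lambda_*^{-1}\LG)$ of \cite{CLLW} suffices.

Sect.~\ref{sec:setting} fixes the notation and Sect.~\ref{sec:fixed} proves the two obstructions. Sect.~\ref{sec:prior} contains the construction and the main theorems, and Sect.~\ref{sec:rates} derives the rates. Two technical proofs are in the appendix.

\subsection{Related work}

\paragraph{Data-adaptive RKHS methods.} The RKHS norm behind the prior was introduced for regularization in \cite{LLA}. Lang and Lu \cite{LL} introduced its fractional powers and derived small noise rates in infinite rank. Wang, Lu and Yu \cite{WLY} proved such rates over Sobolev balls and related them to the roughness of the inputs. These infinite-rank rates use an oracle hyper-parameter and assume no model error. Zhang, Wang and Lu \cite{ZWL} found minimax rates in the sample size for a correctly specified model. At $\delta=0$, our Theorem \ref{thm:poly} gives the unsaturated rate of \cite{LL,WLY} without an oracle.

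\paragraph{Adaptation to smoothness.} Without model error, adaptation is well studied, by Bayesian methods \cite{KSVZ} and by versions of Lepskii's principle \cite{Lep,LW}. The comparison of consecutive estimates appears in \cite{PS}, and the logarithmic price of adaptation for exponential spectra in \cite{Tsy}. Our lower bounds use the standard hypercube argument and the change of measure of Brown and Low \cite{BL}.

\paragraph{Deterministic errors of unknown size.} Bakushinskii \cite{Bak} showed that an ill-posed problem cannot be regularized on the whole space without the error level; see \cite{Bec} for statistical versions. Proposition \ref{prop:nogo} is a result of this type. The use of a compact set in place of the error level goes back to Ivanov \cite{Iva}. Random and deterministic errors are treated together in \cite{BHMR}, with a priori choices of the parameter.

\paragraph{Adaptation to misspecification.} Posterior contraction under a sufficiently small model error is proved in \cite{SS}. Adaptation to an unknown bias in estimating a scalar is studied in \cite{AKS}. For density estimation with arbitrary contamination, Liu and Gao \cite{LG} showed that one cannot adapt to both the smoothness and the contamination level. We meet a similar conflict and determine its exact extent. We know of no earlier characterization of the attainable risks for \eqref{eq:data} with both quantities unknown.

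\section{The learning of kernels with noise and model error}\label{sec:setting}

This section introduces the spectral notation, the classes of kernels and perturbations, and the risk.

\subsection{The normal operator}

Write $\|\cdot\|$ and $\innerp{\cdot,\cdot}$ for the norm and inner product of $L^2_\rho$. The objects in \eqref{eq:data} are defined by
\[
\innerp{\LG\phi,\psi}=\frac1N\sum_{n}\innerp{R_\phi[u^n],R_\psi[u^n]}_{\mathbb Y},\qquad
\innerp{\phi^\data,\psi}=\frac1N\sum_{n}\innerp{f^n,R_\psi[u^n]}_{\mathbb Y},
\]
and $\epsilon$ is defined like $\phi^\data$ with $\xi^n$ in place of $f^n$; see \cite[Theorem 2.7]{CLLW}. The factor $N^{-1/2}$ from averaging is absorbed in $\sigma$. From now on we use only \eqref{eq:data} and the fact that $\LG\ne0$ is a nonnegative trace-class operator on a separable Hilbert space.

Let $K\le\infty$ be the rank of $\LG$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues, with orthonormal eigenfunctions $\psi_i$, and put $\phi_i=\innerp{\phi,\psi_i}$. Spectral indices never exceed $K$. The RKHS is $H_G=\LG^{1/2}(L^2_\rho)$, with $\|\phi\|_{H_G}^2=\sum_i\phi_i^2/\lambda_i$. Let $P_H$ be the projection on $H$ and $P_k$ the projection on $\mathrm{span}\{\psi_1,\dots,\psi_k\}$. Set
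\begin{equation}\label{eq:z}
z_i=\frac{\phi^\data_i}{\lambda_i}=\phi_{*,i}+\frac{\epsilon_i}{\lambda_i}+\frac{\sigma}{\sqrt{\lambda_i}}\,g_i,\qquad V_k=\sum_{i\le k}\frac1{\lambda_i},\qquad V_0=0,
\end{equation}
where the $g_i$ are independent standard Gaussians.

\subsection{Classes of kernels and of model errors}

\begin{definition}[Scenario]
A \emph{source sequence} $c$ is a nonincreasing sequence in $[0,\infty]$ with $c_1>0$, and with $c_i\to0$ if $K=\infty$. An \emph{error sequence} $d$ is a nondecreasing sequence in $[0,\infty)$. A \emph{scenario} is a pair $\gamma=(c,d)$. It stands for the sets
\[
\Theta(c)=\Big\{\phi\in H:\sum_i\frac{\phi_i^2}{c_i^2}\le1\Big\},\qquad
\Xi(d)=\Big\{\epsilon\in L^2_\rho:\sum_i\frac{\epsilon_i^2}{\lambda_i^2d_i^2}\le1\Big\}.
\]
\end{definition}

A zero denominator forces the corresponding coefficient to vanish. We put $d_0=0$, and $c_{K+1}=0$ if $K<\infty$. The component of $\epsilon$ in $\mathrm{Null}(\LG)$ is unrestricted.

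\begin{example}[Model errors]\label{ex:err}
For $d_i=\delta/\lambda_i$, the set $\Xi(d)$ is $\{\|P_H\epsilon\|\le\delta\}$, which is the measure of size in (S2). For $d_i=\delta/\sqrt{\lambda_i}$, the singular value decomposition shows that $\Xi(d)\cap H$ consists exactly of the perturbations produced by model errors with $\frac1N\sum_n\|\xi^n\|_{\mathbb Y}^2\le\delta^2$.
\end{example}

\begin{example}[Kernels]\label{ex:src}
Balls of $H_G$ correspond to $c_i=M\sqrt{\lambda_i}$. If $K<\infty$, then $c\equiv\infty$ gives all of $H$.

Every compact set $\mathcal K\subset H$ lies in some $\Theta(b)$. To see this, assume $\mathcal K$ has a nonzero element and let $a_k(\phi)=\|\phi-P_{k-1}\phi\|$. By compactness, $\bar a_k=\sup_{\mathcal K}a_k$ decreases to zero. For $\phi\in\mathcal K$ we have $\phi_k^2=a_k^2-a_{k+1}^2\le2\bar a_k(a_k-a_{k+1})$. Summing over $k$ shows that $b_k^2=2\bar a_1\bar a_k$ works.
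\end{example}

For a probability measure $\pi$ on $L^2_\rho$, let
\[
W(\pi,\phi)=\Big(\int\|v-\phi\|^2\,\pi(dv)\Big)^{1/2}.
\]
Thus $W(\pi,\phi)^2$ is the squared error of the mean of $\pi$ plus the trace of its covariance, and $W(\pi,\phi)\le W(\pi,\phi')+\|\phi-\phi'\|$. The \emph{risk} of a data-dependent measure $\pi$ in the scenario $(c,d)$ is
\[
\Risk(\pi;c,d)=\sup_{\phi_*\in\Theta(c),\ \epsilon\in\Xi(d)}\big(\E\,W(\pi,\phi_*)^2\big)^{1/2}.
\]
An \emph{estimator} is a measurable function $T=T_\sigma(\phi^\data)$ with values in $L^2_\rho$. Its risk is that of the point mass at $T$.

\section{The risk in a fixed prior and in an unrestricted kernel}\label{sec:fixed}

We first identify all fixed Gaussian priors that satisfy (S1). The posterior has density proportional to $\exp\big(-[\innerp{\LG\phi,\phi}-2\innerp{\phi^\data,\phi}]/(2\sigma^2)\big)$ with respect to the prior. For the prior $\calN(0,\calQ)$, its mean is
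\[
\mu_1=\calQ^{1/2}\big(\calQ^{1/2}\LG\calQ^{1/2}+\sigma^2I\big)^{-1}\calQ^{1/2}\phi^\data .
\]
We do not assume that $\calQ$ commutes with $\LG$. Throughout, $y=\LG\phi_{true}+\epsilon$ denotes the noiseless data.

\begin{proposition}[Risk in a fixed Gaussian prior]\label{prop:gauss}
Let $\calQ$ be a trace-class covariance that depends on neither $\sigma$ nor $\phi^\data$, and let $U=\mathrm{Range}(\calQ^{1/2})$. If $\dim U<\infty$ and $U\cap\mathrm{Null}(\LG)=\{0\}$, then {\rm(S1)} holds. Otherwise, for each $\phi_{true}$ there is a dense $G_\delta$ set of $\epsilon\in L^2_\rho$ for which $\|\mu_1\|\to\infty$ as $\sigma\to0$, for every $\zeta$.
\end{proposition}

\begin{proof}
In the first case $\calQ^{1/2}\LG\calQ^{1/2}$ is invertible on $U$, so $\mu_1$ converges.

In the second case, since $\LG$ is compact, $U$ contains unit vectors $v_m$ with $\innerp{\LG v_m,v_m}\to0$. For a positive invertible operator $B$ we have $\innerp{w,B^{-1}w}\ge2\innerp{w,x}-\innerp{Bx,x}$. Hence, for $v=\calQ^{1/2}x$,
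\[
\innerp{\phi^\data,\mu_1}\ge2\innerp{\phi^\data,v}-\innerp{\LG v,v}-\sigma^2\|x\|^2 .
\]
It follows that $\liminf_{\sigma\to0}\innerp{\phi^\data,\mu_1}\ge F(y):=\sup_{v\in U}\{2\innerp{y,v}-\innerp{\LG v,v}\}$.

Each set $\{F>n\}$ is open. It is also dense: given $y$ and $a>0$, one of the points $y'=y\pm av_m$ has $|\innerp{y',v_m}|\ge a$, so $F(y')\ge a^2/\innerp{\LG v_m,v_m}>n$ for large $m$. By Baire's theorem, $\{F=\infty\}$ is a dense $G_\delta$ set. On this set $\|\mu_1\|\to\infty$, because $\phi^\data$ stays bounded.
\end{proof}

Taking $\calQ=\lambda_*^{-1}\LG$ shows that finite rank is necessary in \cite[Theorem 4.2]{CLLW} when $\lambda_*$ is fixed. The next proposition shows that no tuning and no other prior can help, as long as all kernels are to be recovered.

\begin{proposition}[Risk in an unrestricted kernel]\label{prop:nogo}
Let $K=\infty$. Suppose that $T_\sigma\to\phi_{true}$ in probability whenever $\epsilon=0$ and $\phi_{true}$ is a finite linear combination of the $\psi_i$. Then, for each $\phi_{true}$, there is a dense $G_\delta$ set of $w\in H$ such that, under the perturbation $\epsilon=\LG^{1/2}w$, we have $\|T_\sigma\|\to\infty$ in probability along a sequence $\sigma\to0$.
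\end{proposition}

\begin{proof}
After translating $w$ we may take $\phi_{true}=0$. Let
\[
O_n=\big\{w\in H:\ \PP\big(\|T_\sigma(\LG^{1/2}w+\sigma\zeta)\|>n\big)>1-\tfrac1n\ \text{ for some }\sigma<\tfrac1n\big\}.
\]
The laws of the data for $w$ and $w'$ differ by at most $\|w-w'\|/\sigma$ in total variation, so $O_n$ is open. By consistency, $O_n$ contains $\LG^{1/2}v$ for every finite combination $v$ with $\|v\|>n$. For an arbitrary finite combination $v$, the points $\LG^{1/2}(v+(n+1)\psi_k)$ are of this form for large $k$, and they converge to $\LG^{1/2}v$. So $O_n$ is dense, and $\bigcap_nO_n$ is the required set.
\end{proof}

By Example \ref{ex:err}, these perturbations come from actual model errors in \eqref{eq:model}, and they can be arbitrarily small.

\section{Data-adaptive RKHS prior in arbitrary rank}\label{sec:prior}

We now define the prior, prove that its posterior has a small noise limit, and compare its risk with that of all estimators.

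\subsection{The prior and its posterior}

We consider two families of priors $\pi_0^{(k)}$, indexed by $k\ge1$. Each comes with a linear estimate $S_k\phi^\data$.
\begin{itemize}
\item[(I)] \textbf{Truncated RKHS prior}:
\[
S_k\phi^\data=\sum_{i\le k}z_i\psi_i,\qquad \pi_0^{(k)}=\calN(0,\lambda_*^{-1}\LG P_k),\qquad \lambda_*^{-1}=\|S_k\phi^\data\|_{H_G}^2 .
\]
This scale is in the spirit of the ridge parameter of Hoerl and Kennard \cite{HK}.
\item[(II)] \textbf{Full RKHS prior} with a fixed power $t\ge1$:
\[
S_k=(\LG^{t+1}+\lambda_k^{t+1}I)^{-1}\LG^t,\qquad \pi_0^{(k)}=\calN(0,\lambda_*^{-1}\LG^t),\qquad \lambda_*=\sigma^{-2}\lambda_k^{t+1}.
\]
For $t=1$ this is the prior of \cite{CLLW}. Other powers correspond to the norms of \cite{LL}.
\end{itemize}
Let $\pi_1^{(k)}$ be the posterior. For $k=0$, let $S_0=0$ and let the prior and the posterior be the point mass at $0$. In both families $S_k$ is bounded and does not depend on $\sigma$.

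Our bounds contain a constant $A$. For family (I), $A=1$ and no assumption is needed. For family (II), we always impose the following.

\begin{assumption}[Only for family (II)]\label{as:reg}
The rank is infinite, and there is $A\ge1$ such that for all $k$,
\[
\lambda_k^{t+1}\le A\lambda_{k+1}^{t+1},\qquad V_k+\lambda_k^{-t-1}\sum_{i>k}\lambda_i^t\le A^2V_k .
\]
In every scenario considered, $c_i/\lambda_i^{t+1}$ is nondecreasing and $d_i\lambda_i^{t+1}$ is nonincreasing.
\end{assumption}

The spectral conditions hold if $\lambda_i\asymp i^{-\theta}$ with $\theta>1$, or if $\lambda_i\asymp e^{-\theta i}$ with $\theta>0$. The remaining conditions hold for $c_i\propto\lambda_i^{s/2}$ with $0<s\le2(t+1)$ and for both error sequences of Example \ref{ex:err}.

The next lemma contains all that we use about the two families. It is proved in Appendix \ref{app:post}.

\begin{lemma}\label{lem:post}
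Let $\phi_*\in\Theta(c)$ and $\epsilon\in\Xi(d)$, and let $\Sigma_k$ be the covariance of $S_k\phi^\data$. Then
\begin{align}
W(\pi_1^{(k)},S_k\phi^\data)&\le2A\sigma V_k^{1/2},\label{eq:P1}\\
\|S_ky-\phi_*\|&\le A(c_{k+1}+d_k),\label{eq:P2}\\
\Tr\Sigma_k\le A^2\sigma^2V_k,\qquad\|\Sigma_k\|&\le\sigma^2/\lambda_k\quad(k\ge1).\label{eq:P3}
\end{align}
Inequality \eqref{eq:P1} holds for every value of $\phi^\data$.
\end{lemma}

It remains to select $k$. Let $\Gamma$ be any set of scenarios. A \emph{target} is a function $r:\Gamma\to(0,\infty]$, which states the risk we wish to attain in each scenario.

\begin{definition}[Path and feasibility]\label{def:feas}
The \emph{path} of a target $r$ is
\begin{equation}\label{eq:path}
k(h)=\sup\big\{k\ge1:\ c_k\ge h\ \text{ for some }(c,d)\in\Gamma\text{ with }r(c,d)\le h\big\},\qquad h>0,
\end{equation}
with $\sup\emptyset=0$. The target is \emph{feasible at noise level $\sigma$} if $k(h)$ is always finite and, for every $\gamma=(c,d)\in\Gamma$ and every $h\ge r(\gamma)$ with $k=k(h)\ge1$,
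\begin{equation}\label{eq:feas}
d_k\le h,\qquad \sigma^2V_k\le h^2,\qquad \frac{\sigma^2}{\lambda_k}\log\frac{h}{r(\gamma)}\le h^2 .
\end{equation}
\end{definition}

So $k(h)$ is the number of modes that some scenario obliges us to resolve at accuracy $h$. The inequalities say that, on these modes, the model error, the typical noise and the large deviations of the noise all stay below $h$.

\begin{definition}[Data-adaptive RKHS prior along a path]\label{def:prior}
Let $r$ be feasible. For $j\in\mathbb Z$ put $h_j=2^{-j}$, $k_j=k(h_j)$ and $x_j=S_{k_j}\phi^\data$. Let
\begin{equation}\label{eq:stop}
j_*=\inf\big\{j\in\mathbb Z:\ \|x_{j+1}-x_j\|>A(11+\sqrt\sigma)\,h_j\big\}.
\end{equation}
Set $k_*=k_{j_*}$, and $k_*=0$ if $j_*=\pm\infty$. The prior is $\pi_0^\data=\pi_0^{(k_*)}$ and its posterior is $\pi_1^\data=\pi_1^{(k_*)}$.
\end{definition}

The rule uses the family $\Gamma$ and the target, but it does not know which scenario is true.

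We record one consequence of the definition. If $k_j\ge1$, some scenario has $r(\gamma)\le h_j$, so feasibility gives $\sigma V_{k_j}^{1/2}\le h_j$. In particular $k_j=0$ and $x_j=0$ for all large $j$. By \eqref{eq:P1}, and since $\sum_{j\ge J}12Ah_j=24Ah_J$,
\begin{equation}\label{eq:late}
W(\pi_1^{(k_j)},x_j)\le2Ah_j\ \text{ for all }j,\qquad W(\pi_1^\data,x_J)\le26Ah_J\ \text{ if }J\le j_*\le+\infty .
\end{equation}

\subsection{Small noise limit of the posterior}

For a scenario $(b,d)$, let
\[
\omega(b,d)=\sup_k\min\{b_k,d_k\}<\infty .
\]
With $h=\min\{b_k,d_k\}$, the two pairs $(\phi_*,\epsilon)=\pm(h\psi_k,-h\lambda_k\psi_k)$ belong to this scenario and produce the same data. Hence no method has a worst-case error below $\omega(b,d)$, even without noise.

\begin{theorem}[Small noise limit in arbitrary rank]\label{thm:limit}
Let $b$ be a source sequence such that $(b,0)\in\Gamma$ and $c\le b$ for all $(c,d)\in\Gamma$. For each small $\sigma$ let $r_\sigma$ be a feasible target, and suppose that $r_\sigma(b,0)\to0$ as $\sigma\to0$.
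\begin{itemize}
\item[(a)] For every $\phi_{true},\epsilon\in L^2_\rho$ there is $\Phi\in H$ such that, for every $\zeta\in L^2_\rho$,
\[
\lim_{\sigma\to0}W(\pi_1^\data,\Phi)=0 .
\]
That is, the posterior mean converges to $\Phi$ and the trace of the posterior covariance converges to zero.
\item[(b)] If $\phi_*\in\Theta(b)$ and $\epsilon\in\Xi(d)$ for an error sequence $d$, then
\[
\|\Phi-\phi_*\|\le48A\,\omega(b,d).
\]
In particular, $\Phi\to\phi_*$ as $\|P_H\epsilon\|\to0$, uniformly over $\Theta(b)$.
\end{itemize}
\end{theorem}

Targets with these properties exist for every $\LG$ and every $b$; see Corollary \ref{cor:minimax}.

\begin{proof}
Let $\bar k(h)=\max\{k:b_k\ge h\}$, with $\max\emptyset=0$. It is finite. We always have $k_j\le\bar k(h_j)$, with equality once $r_\sigma(b,0)\le h_j$. Define the noiseless quantities
\[
\bar x_j=S_{\bar k(h_j)}y,\qquad \bar\jmath=\inf\{j:\|\bar x_{j+1}-\bar x_j\|>11Ah_j\}.
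\]
Fix $\zeta$. For $j\le0$, only the operators $S_k$ with $k\le\bar k(1)$ occur. So $x_j$ and $\bar x_j$ are bounded uniformly in $j\le0$ and in $\sigma$. Since $h_j\to\infty$ as $j\to-\infty$, there is $j_0$, independent of $\sigma$, with $j_*\ge j_0$ and $\bar\jmath\ge j_0$.

Put $\Phi=\bar x_{\bar\jmath}$ if $\bar\jmath<\infty$. Otherwise $(\bar x_j)$ is a Cauchy sequence as $j\to\infty$, and we let $\Phi$ be its limit. In both cases $\Phi$ does not depend on $\zeta$, and
\begin{equation}\label{eq:late0}
\|\Phi-\bar x_J\|\le22Ah_J\qquad\text{for every integer }J\le\bar\jmath .
\end{equation}

(a) For fixed $j$ we have $x_j=\bar x_j+O(\sigma)$ as $\sigma\to0$. Since $\sigma=o(\sqrt\sigma)$, for small $\sigma$ the inequality in \eqref{eq:stop} holds at $j$ if and only if $\|\bar x_{j+1}-\bar x_j\|>11Ah_j$.

If $\bar\jmath<\infty$, we apply this to $j_0\le j\le\bar\jmath$ and find $j_*=\bar\jmath$ for small $\sigma$. Then \eqref{eq:P1} gives $W(\pi_1^\data,\Phi)=O(\sigma)$.

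If $\bar\jmath=\infty$, then for each $J$ we have $j_*\ge J$ for small $\sigma$. By \eqref{eq:late} and \eqref{eq:late0},
\[
\limsup_{\sigma\to0}W(\pi_1^\data,\Phi)\le26Ah_J+22Ah_J .
\]
Now let $J\to\infty$.

(b) Let $h_j>\omega(b,d)$ and $k=\bar k(h_j)$. Then $b_{k+1}<h_j$. Also $d_k<h_j$, because either $k=0$ or $b_k\ge h_j>\omega(b,d)$. So $\|\bar x_j-\phi_*\|\le2Ah_j$ by \eqref{eq:P2}.

Take $J$ with $h_J>\omega(b,d)$. For $j<J$ we get $\|\bar x_{j+1}-\bar x_j\|\le3Ah_j$, so $\bar\jmath\ge J$. By \eqref{eq:late0}, $\|\Phi-\phi_*\|\le24Ah_J$. The infimum of such $h_J$ is at most $2\omega(b,d)$, which proves the bound.

For the last claim take $d_i=\delta/\lambda_i$. Then $\omega(b,d)\le\max\{b_{k+1},\delta/\lambda_k\}$ for every $k$, so $\omega(b,d)\to0$ as $\delta\to0$.
\end{proof}

\begin{remark}[Finite rank]
Let $K<\infty$, and take family (I) and $b\equiv\infty$. Then $\Theta(b)=H$ and $\bar k\equiv K$, so $\Phi=\sum_{i\le K}(\phi_{*,i}+\epsilon_i/\lambda_i)\psi_i$. This is the limit in \cite[Theorem 4.2]{CLLW}, with no restriction on the kernel. In infinite rank some restriction is unavoidable by Proposition \ref{prop:nogo}, and any compact set is allowed by Example \ref{ex:src}.
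\end{remark}

\subsection{Quality of the posterior}

We next show that feasibility describes what all estimators can do, and that $\pi_1^\data$ does it. The set $\Gamma$ is now arbitrary. The proof uses three lower bounds, which are verified in Appendix \ref{app:lower}.

\begin{lemma}\label{lem:lower}
Let an estimator have finite risks $R$ and $R'$ in the scenarios $(c,d)$ and $(c',d')$. Let $k\ge1$, and let $h$ be a real number with $0<h\le c'_k$. Then
\begin{equation}\label{eq:lower}
R+R'\ge\min\{h,d_k\},\qquad 7R'^2\ge\min\{h^2,\sigma^2V_k\},\qquad h-R'\le R\exp\Big(\frac{h^2\lambda_k}{2\sigma^2}\Big).
\end{equation}
\end{lemma}

\begin{theorem}[Attainable risks]\label{thm:risk}
Let $\Gamma$ be any set of scenarios and let $\sigma\in(0,1]$.
\begin{itemize}
\item[(a)] For every estimator $T$, the target $r(\gamma)=3\Risk(T;\gamma)$ is feasible.
\item[(b)] For every feasible target $r$, the posterior of Definition {\rm\ref{def:prior}} satisfies
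\[
\Risk(\pi_1^\data;\gamma)\le68A\,r(\gamma)\qquad\text{for all }\gamma\in\Gamma .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) The second bound in \eqref{eq:lower} with $k=1$ shows that $r>0$. Let $\gamma=(c,d)\in\Gamma$ and $h\ge r(\gamma)$. Let $k$ belong to the set in \eqref{eq:path}, so that $c'_k\ge h\ge r(\gamma')$ for some $\gamma'=(c',d')\in\Gamma$. Apply Lemma \ref{lem:lower} with $R=r(\gamma)/3\le h/3$ and $R'\le h/3$. This gives
\[
\min\{h,d_k\}\le\tfrac23h,\qquad\min\{h^2,\sigma^2V_k\}\le\tfrac79h^2,\qquad\frac{2h}{r(\gamma)}\le\exp\Big(\frac{h^2\lambda_k}{2\sigma^2}\Big).
\]
These imply \eqref{eq:feas} for $k$. Since $V_k\ge k/\lambda_1$, such $k$ are bounded. So the supremum in \eqref{eq:path} is attained, and $r$ is feasible.

(b) Fix $\gamma=(c,d)$ with $r(\gamma)<\infty$, and fix $\phi_*\in\Theta(c)$ and $\epsilon\in\Xi(d)$. Choose $J$ with $r(\gamma)\le h_J<2r(\gamma)$, and write $Z_j=x_j-\E x_j$.

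\emph{Step 1: the estimates with $j\le J$ are accurate.} For $j\le J$ we have $r(\gamma)\le h_j$, so $c_{k_j+1}<h_j$ by \eqref{eq:path}. By \eqref{eq:feas} and Lemma \ref{lem:post},
\begin{equation}\label{eq:three}
\|\E x_j-\phi_*\|\le2Ah_j,\qquad\E\|Z_j\|^2\le A^2h_j^2,\qquad\|\Sigma_{k_j}\|\log(h_j/h_J)\le h_j^2 .
\end{equation}
A centered Gaussian vector $Z$ with covariance $\Sigma$ satisfies $\E\|Z\|^4\le3(\Tr\Sigma)^2$. It also satisfies the concentration inequality $\PP(\|Z\|>(\Tr\Sigma)^{1/2}+u)\le\exp(-u^2/(2\|\Sigma\|))$ for $u>0$; see \cite[Chapter 2]{GN}. Taking $u=4Ah_j$, we get
\[
\PP(\|Z_j\|>5Ah_j)\le(h_J/h_j)^8=2^{-8(J-j)},\qquad j\le J .
\]

\emph{Step 2: stopping before $J$.} Let $j=J-1-m$ with $m\ge0$. If $\|Z_j\|\le5Ah_j$ and $\|Z_{j+1}\|\le5Ah_{j+1}$, then
\[
\|x_{j+1}-x_j\|\le7A(h_j+h_{j+1})<11Ah_j .
\]
So the inequality in \eqref{eq:stop} holds at $j$ with probability at most $2\cdot2^{-8m}$. By the Borel--Cantelli lemma, $j_*>-\infty$ almost surely.

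By \eqref{eq:late} and \eqref{eq:three}, $W(\pi_1^{(k_j)},\phi_*)\le4Ah_j+\|Z_j\|$, and the $L^4(\PP)$ norm of the right side is at most $6Ah_j$. The Cauchy--Schwarz inequality yields
\[
\E\big[W(\pi_1^\data,\phi_*)^2\mathbf 1_{\{j_*<J\}}\big]\le\sum_{m\ge0}36A^2\,4^{m+1}h_J^2\,\sqrt2\,2^{-4m}\le272A^2h_J^2 .
\]

\emph{Step 3: stopping at or after $J$.} On $\{j_*\ge J\}$, \eqref{eq:late} and \eqref{eq:three} give $W(\pi_1^\data,\phi_*)\le28Ah_J+\|Z_J\|$. The $L^2(\PP)$ norm of the right side is at most $29Ah_J$.

Since $272+29^2<34^2$, the risk is at most $34Ah_J\le68A\,r(\gamma)$.
\end{proof}

\begin{corollary}[Stability costs only a constant]\label{cor:free}
Let $b$ be a source sequence, and let $T$ be any estimator with $\Risk(T;b,0)\to0$ as $\sigma\to0$. There is a data-adaptive prior in family {\rm(I)} whose posterior satisfies the conclusions of Theorem {\rm\ref{thm:limit}} and
\[
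\Risk(\pi_1^\data;c,d)\le204\,\Risk(T;c,d)
\]
simultaneously for all $\sigma\in(0,1]$, all source sequences $c\le b$ and all error sequences $d$.
\end{corollary}

\begin{proof}
Let $\Gamma$ consist of all these scenarios and take $r_\sigma=3\Risk(T;\cdot)$ in Theorems \ref{thm:limit} and \ref{thm:risk}.
\end{proof}

\section{Explicit rates}\label{sec:rates}

Theorem \ref{thm:risk} reduces the design of the prior to checking \eqref{eq:feas}. We do this first for known smoothness and any spectrum, and then for unknown smoothness and the two usual types of spectral decay.

\subsection{Example: known smoothness and arbitrary spectrum}

If the source set is known, ignorance of the size and the shape of the model error costs only a constant.

\begin{corollary}[Minimax risk]\label{cor:minimax}
For a source sequence $b$, let
\[
m_\sigma(b,d)=\sup_k\min\big\{b_k,\ \max\{d_k,\sigma V_k^{1/2}\}\big\}.
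\]
On $\Gamma=\{(b,d):d\text{ an error sequence}\}$, the target $r_\sigma=2m_\sigma$ is feasible and satisfies the hypotheses of Theorem {\rm\ref{thm:limit}}. The resulting posterior in family {\rm(I)} satisfies, for all $d$ and $\sigma$,
\[
\tfrac13m_\sigma(b,d)\le\inf_T\Risk(T;b,d)\le\Risk(\pi_1^\data;b,d)\le136\,m_\sigma(b,d).
\]
\end{corollary}

\begin{proof}
Write $m=m_\sigma(b,d)$, which lies in $(0,\infty)$. If $h\ge2m$ and $k=k(h)\ge1$, then $b_k\ge h>m$. Hence $d_k\le m$ and $\sigma^2/\lambda_k\le\sigma^2V_k\le m^2$. Since $m^2\log(h/2m)\le h^2$, all of \eqref{eq:feas} holds. Also $m_\sigma(b,0)\le\max\{b_{k+1},\sigma V_k^{1/2}\}$ for every $k$, so $m_\sigma(b,0)\to0$. Theorem \ref{thm:risk}(b) gives the upper bound. The middle inequality holds because the posterior mean is an estimator.

For the lower bound, apply the first two inequalities in \eqref{eq:lower} with both scenarios equal to $(b,d)$, and let $h$ increase to $b_k$.
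\end{proof}

\subsection{Example: unknown smoothness and polynomial spectrum}

Let $K=\infty$, and fix $M>0$ and $0<s_0<s_1$. In this subsection and the next, $\Gamma$ consists of the scenarios
\begin{equation}\label{eq:holder}
c_i^s=M(\lambda_i/\lambda_1)^{s/2},\qquad d_i^\delta=\delta/\sqrt{\lambda_i},\qquad s\in[s_0,s_1],\quad\delta\in[0,1].
\end{equation}
Thus $\delta$ is the size of the model error in \eqref{eq:model}, and $s=1$ corresponds to the RKHS. We take $b=c^{s_0}$. We may use family (I), or family (II) with $2(t+1)\ge s_1$. In particular, the prior of \cite{CLLW} is allowed if $s_1\le4$. Constants may depend on the spectrum and on $M,s_0,s_1,t$, but not on $\sigma,\delta,s$.

We will use the following observation. If $C_1\ge\max_sM\lambda_1^{-s/2}$ and $x\ge0$, then
\begin{equation}\label{eq:obs}
C_1x^{\frac s{s+1}}\le h\le c_k^s\quad\Longrightarrow\quad x\lambda_k^{-1/2}\le h/C_1 .
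\end{equation}
Indeed, the hypothesis gives $\lambda_k^{1/2}\ge x^{1/(s+1)}$.

\begin{theorem}[Optimal rate for unknown smoothness and model error]\label{thm:poly}
Suppose that $\lambda_i\asymp i^{-\theta}$ with $\theta>1$, and let
\[
e_s(\sigma,\delta)=\sigma^{\frac{\theta s}{\theta s+\theta+1}}+\min\big\{\delta(\delta/\sigma)^\theta,\ \delta^{\frac{s_0}{s_0+1}}\big\}.
\]
\begin{itemize}
\item[(a)] For a large constant $C_1$, the target $C_1e_s(\sigma,\delta)$ is feasible. Its posterior satisfies the conclusions of Theorem {\rm\ref{thm:limit}}, and $\Risk(\pi_1^\data;c^s,d^\delta)\lesssim e_s(\sigma,\delta)$ for all $s,\delta,\sigma$.
\item[(b)] Let $T$ be an estimator that adapts to smoothness when there is no model error, that is, $\Risk(T;c^s,0)\le C_0e_s(\sigma,0)$ for all $s\in[s_0,s_1]$. Then $\Risk(T;c^s,d^\delta)\gtrsim e_s(\sigma,\delta)$ for all $s$ and $\delta$, with a constant that also depends on $C_0$.
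\end{itemize}
\end{theorem}

\begin{proof}
We have $c_k^s\asymp k^{-\theta s/2}$, $d_k^\delta\asymp\delta k^{\theta/2}$ and $V_k\asymp k^{\theta+1}$, uniformly in $s$.

(a) Let $h\ge r:=C_1e_s(\sigma,\delta)$ and $k=k(h)\ge1$. By \eqref{eq:path}, there is $s'$ with $C_1e_{s'}(\sigma,0)\le h\le c_k^{s'}$. (The path is finite because $c^{s'}\le b$.) Put $u=\sigma^{-2/(\theta s'+\theta+1)}$, so that
\[
e_{s'}(\sigma,0)=u^{-\theta s'/2}=\sigma u^{(\theta+1)/2}.
\]
For large $C_1$ we have $c_k^{s'}\le C_1k^{-\theta s'/2}$, hence $k\le u$. Therefore
\begin{equation}\label{eq:kbound}
k^{(\theta+1)/2}\le x:=h/(C_1\sigma).
\end{equation}
Since $r\ge C_1\sigma$, we obtain
\[
\sigma^2V_k\lesssim\sigma^2x^2,\qquad\frac{\sigma^2}{\lambda_k}\log\frac hr\lesssim\sigma^2x^{\frac{2\theta}{\theta+1}}\log x\lesssim\sigma^2x^2,
\]
with constants independent of $C_1$. As $\sigma^2x^2=h^2/C_1^2$, the last two conditions in \eqref{eq:feas} hold for large $C_1$.

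For the first condition there are two cases. If $h\ge C_1\delta^{s_0/(s_0+1)}$, it follows from \eqref{eq:obs}, because $h\le c_k^{s_0}$. Otherwise $h\ge C_1\delta(\delta/\sigma)^\theta$, and \eqref{eq:kbound} gives
\[
d_k^\delta\asymp\delta k^{\theta/2}=\big(\delta(\delta/\sigma)^\theta\big)^{\frac1{\theta+1}}\big(\sigma k^{\frac{\theta+1}2}\big)^{\frac\theta{\theta+1}}\le h/C_1 .
\]
So the target is feasible for large $C_1$. Since $e_{s_0}(\sigma,0)\to0$, Theorems \ref{thm:limit} and \ref{thm:risk} apply.

(b) Write $R=\Risk(T;c^s,d^\delta)$. For $\delta>0$ let $u_s=\delta^{-2/(\theta(s+1))}\ge1$, so that
\[
\delta u_s^{\theta/2}=u_s^{-\theta s/2}=\delta^{\frac s{s+1}} .
\]
In the lower bound of Corollary \ref{cor:minimax}, take $k=\lceil\sigma^{-2/(\theta s+\theta+1)}\rceil$ and, if $\delta>0$, also $k=\lceil u_s\rceil$. This gives
\begin{equation}\label{eq:nonad}
R\gtrsim e_s(\sigma,0)+\delta^{\frac s{s+1}},
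\end{equation}
which settles the case $\delta=0$.

Let $\delta>0$ and $u=\min\{a\delta^2/\sigma^2,u_{s_0}\}$, where $a\in(0,1]$ is a constant to be chosen. Then
\[
\delta u^{\theta/2}\ge a^{\theta/2}\min\big\{\delta(\delta/\sigma)^\theta,\ \delta^{\frac{s_0}{s_0+1}}\big\},
\]
so it suffices to show $R\gtrsim\delta u^{\theta/2}$. If $u\le u_s$, this follows from \eqref{eq:nonad}.

Otherwise $u=u_{s'}$ for some $s'\in[s_0,s)$. Take $k=\lceil u\rceil$ and $h=\min\{c_k^{s'},d_k^\delta\}$. Then $h\asymp\delta u^{\theta/2}=u^{-\theta s'/2}$, with constants independent of $a$. Moreover $\sigma^2\le a\delta^2/u=a\,u^{-(\theta s'+\theta+1)}$, so
\[
e_{s'}(\sigma,0)\le a^\beta u^{-\theta s'/2},\qquad\beta=\frac{\theta s_0}{2(\theta s_0+\theta+1)}.
\]
For small $a$ this gives $\Risk(T;c^{s'},0)\le h/2$. The first inequality in \eqref{eq:lower} now yields $R\ge h/2$.
\end{proof}

Table \ref{tab:regimes} shows the rate for a fixed model error. As the noise decreases, the error first falls to $\delta^{s/(s+1)}$, then rises like $\sigma^{-\theta}$, and finally levels off at the bound of Theorem \ref{thm:limit}(b). By part (b), no method that adapts to smoothness avoids the rise. The reason is that a model error which stands out from the noise cannot be told apart from a rougher kernel.

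\begin{table}[ht]
\centering
\caption{The three regimes of Theorem \ref{thm:poly}, with $\sigma_s=\delta^{1+1/(\theta(s+1))}$.}\label{tab:regimes}
\begin{tabular}{lccc}
\toprule
Noise level & $\sigma\ge\sigma_s$ & $\sigma_{s_0}\le\sigma\le\sigma_s$ & $\sigma\le\sigma_{s_0}$\\
\midrule
Order of the risk & $\sigma^{\theta s/(\theta s+\theta+1)}$ & $\delta(\delta/\sigma)^\theta$ & $\delta^{s_0/(s_0+1)}$\\
As $\sigma$ decreases & falls & rises & constant\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Example: unknown smoothness and exponential spectrum}

For severely ill-posed problems the middle regime disappears. Let $\sigma\le1/e$ and $\bar\sigma=\sigma\sqrt{\log(1/\sigma)}$. The logarithm is the familiar price of adaptation for such spectra \cite{Tsy}.

\begin{proposition}\label{prop:exp}
Suppose that $\lambda_i\asymp e^{-\theta i}$ with $\theta>0$. Let $\bar e_s(\sigma,\delta)=\bar\sigma^{s/(s+1)}$ if $\delta\le\bar\sigma$, and $\bar e_s(\sigma,\delta)=\delta^{s_0/(s_0+1)}$ otherwise.
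\begin{itemize}
\item[(a)] For a large constant $C_1$, the target $C_1\bar e_s(\sigma,\delta)$ is feasible. Its posterior satisfies the conclusions of Theorem {\rm\ref{thm:limit}}, and $\Risk(\pi_1^\data;c^s,d^\delta)\lesssim\bar e_s(\sigma,\delta)$.
\item[(b)] If $\Risk(T;c^{s_0},0)\le C_0\bar\sigma^{s_0/(s_0+1)}$, then $\Risk(T;c^s,d^\delta)\gtrsim\delta^{s_0/(s_0+1)}$ for every $s$ and all $\delta\in[C\bar\sigma,1]$, where $C$ also depends on $C_0$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Note that $\bar e_s(\sigma,\delta)\ge\bar\sigma^{s/(s+1)}\ge\sigma$. Let $h\ge r:=C_1\bar e_s(\sigma,\delta)$ and $k=k(h)\ge1$. Then $C_1\bar\sigma^{s'/(s'+1)}\le h\le c_k^{s'}$ for some $s'$, and \eqref{eq:obs} gives $\bar\sigma\lambda_k^{-1/2}\le h/C_1$.

For large $C_1$ this yields the second condition in \eqref{eq:feas}, since $V_k\lesssim1/\lambda_k$. It yields the third, since $h/r\le M/(C_1\sigma)\le1/\sigma$. It also yields the first if $\delta\le\bar\sigma$. If $\delta>\bar\sigma$, the first condition follows from \eqref{eq:obs} with $x=\delta$ and $s=s_0$. Now apply Theorems \ref{thm:limit} and \ref{thm:risk}.

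(b) Choose $k$ with $\lambda_k\asymp\delta^{2/(s_0+1)}$. Then $h=\min\{c_k^{s_0},d_k^\delta\}\asymp\delta^{s_0/(s_0+1)}$. For large $C$ we have $\Risk(T;c^{s_0},0)\le h/2$, and the first inequality in \eqref{eq:lower} finishes the proof.
\end{proof}

\subsection{Limitations}

We assume that $\sigma$ and $\LG$ are known. Part (a) of Theorem \ref{thm:limit} survives a wrong choice of $b$, but part (b) needs $\phi_*\in\Theta(b)$. Optimality refers to worst-case risks over ellipsoids aligned with the eigenfunctions of $\LG$. Other compact classes are covered by the stability theorem, but an enclosing ellipsoid need not give their optimal rate. The constants are not optimized, and the threshold in \eqref{eq:stop} is likely to be conservative in computation. We make no claim about the L-curve rule used in \cite{CLLW} or about the coverage of credible sets.

\section{Conclusion}

The stability of the data-adaptive RKHS prior extends from finite rank to every trace-class normal operator. It requires a restriction on the kernel, which no method can do without, and hyper-parameters selected from the data. With our selection rule the whole posterior has a small noise limit under every model error.

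The three inequalities \eqref{eq:feas} describe, up to an absolute constant, every trade-off between adaptation to smoothness and robustness to model error, and the RKHS posterior realizes each of them. Natural next questions are the effect of errors in the normal operator itself and the sharp value of the constants.

\appendix
\section{Appendix}

\subsection{Estimates for the two families of priors}\label{app:post}

\begin{proof}[Proof of Lemma {\rm\ref{lem:post}}]
The case $k=0$ is immediate, since $\|\phi_*\|\le c_1$. Let $k\ge1$. In both families $S_k\phi^\data=\sum_iw_iz_i\psi_i$ with weights $w_i\in[0,1]$. By \eqref{eq:z}, $\Sigma_k$ has eigenvalues $\sigma^2w_i^2/\lambda_i$, and
\begin{equation}\label{eq:filter}
\|S_ky-\phi_*\|\le\sup_i(1-w_i)c_i+\sup_iw_id_i ,
\end{equation}
with the convention $0\cdot\infty=0$. If the prior variance of the $i$th coordinate is $q_i$, the posterior coordinates are independent with laws $\calN(\tau_iz_i,\sigma^2\tau_i/\lambda_i)$, where $\tau_i=\lambda_iq_i/(\lambda_iq_i+\sigma^2)$.

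\emph{Family (I).} Here $w_i=\mathbf 1_{\{i\le k\}}$, which gives \eqref{eq:P2} and \eqref{eq:P3}. If $S_k\phi^\data=0$, the posterior is the point mass at $0$ and \eqref{eq:P1} is trivial. Otherwise, for $i\le k$,
\[
(1-\tau_i)^2=\Big(\frac{\sigma^2\lambda_*}{\lambda_i^2+\sigma^2\lambda_*}\Big)^2\le\frac{\sigma^2\lambda_*}{4\lambda_i^2}.
\]
By the choice of $\lambda_*$,
\[
W(\pi_1^{(k)},S_k\phi^\data)^2\le\frac{\sigma^2\lambda_*}{4\lambda_k}\sum_{i\le k}\frac{z_i^2}{\lambda_i}+\sigma^2V_k=\frac{\sigma^2}{4\lambda_k}+\sigma^2V_k\le\frac54\sigma^2V_k .
\]

\emph{Family (II).} Here $w_i=\tau_i=\lambda_i^{t+1}/(\lambda_i^{t+1}+\lambda_k^{t+1})$, so $S_k\phi^\data$ is the posterior mean. We have
\[
w_i\le\min\{1,(\lambda_i/\lambda_k)^{t+1}\},\qquad1-w_i\le\min\{1,(\lambda_k/\lambda_i)^{t+1}\}.
\]
Hence $w_i/\lambda_i\le1/\lambda_k$, and $\sum_iw_i/\lambda_i\le A^2V_k$ by Assumption \ref{as:reg}. This proves \eqref{eq:P1} and \eqref{eq:P3}. The monotonicity conditions in the assumption give $w_id_i\le d_k$ and
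\[
(1-w_i)c_i\le c_k\le(\lambda_k/\lambda_{k+1})^{t+1}c_{k+1}\le Ac_{k+1}.
\]
With \eqref{eq:filter}, this proves \eqref{eq:P2}.
\end{proof}

\subsection{Lower bounds}\label{app:lower}

\begin{proof}[Proof of Lemma {\rm\ref{lem:lower}}]
Denote the estimator by $T$. The set $\Theta(c')$ contains the ball of radius $h$ in $\mathrm{span}\{\psi_1,\dots,\psi_k\}$. Every scenario allows $\phi_*=0$ and allows $\epsilon=0$.

For the first inequality, let $a=\min\{h,d_k\}$. The pair $(\phi_*,\epsilon)=(a\psi_k,0)$ belongs to $(c',d')$, and the pair $(0,a\lambda_k\psi_k)$ belongs to $(c,d)$. They produce the same data, so the triangle inequality gives $a\le R+R'$.

For the second, let $a=\min\{1,h/(\sigma V_k^{1/2})\}$ and $\epsilon=0$. Draw $\phi_*=\sum_{i\le k}\pm a\sigma\lambda_i^{-1/2}\psi_i$ with independent uniform signs. This kernel lies in the ball above. By \eqref{eq:z}, any guess of the $i$th sign is wrong with probability at least $\PP(g_1>a)\ge\PP(g_1>1)>1/7$. If the sign of $\innerp{T,\psi_i}$ is wrong, the squared error in this coordinate is at least $a^2\sigma^2/\lambda_i$. Summing over $i$ gives $7R'^2\ge a^2\sigma^2V_k=\min\{h^2,\sigma^2V_k\}$.

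For the third, let $\E_0$ and $\E_1$ refer to $\phi_*=0$ and $\phi_*=h\psi_k$, both with $\epsilon=0$. The likelihood ratio $\Lambda$ of the second law with respect to the first satisfies $\E_0\Lambda^2=\exp(h^2\lambda_k/\sigma^2)$. As in \cite{BL}, the Cauchy--Schwarz inequality gives
\[
h-R'\le\E_1\|T\|=\E_0\big[\Lambda\|T\|\big]\le R\exp\Big(\frac{h^2\lambda_k}{2\sigma^2}\Big).\qedhere
\]
\end{proof}

\end{document}
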